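# The Exact Stability Threshold of Prediction-Correction Splitting for Nonsmooth Time-Varying Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction-correction methods track the minimizer of a time-varying composite cost by alternating $P$ splitting steps on a Taylor model with $C$ steps on the observed cost. We determine which horizons $(P,C)$ are safe. Consider the forward-backward splitting with any step-size up to $1/L$, contraction factor $\zeta$ and condition number $\kappa$. The scheme converges globally on every time-invariant problem if and only if
$$\zeta^{-C}+\zeta^{P}\ge 2-2/\kappa .$$
If the inequality is strict, first- and second-order tracking bounds hold for every initial condition, sampling period and convex nonsmooth term. If it fails, the scheme has an attracting cycle on a smooth scalar problem. At step-size $1/L$, it follows that $\min\{P-2,\kappa\ln 2\}$ corrections suffice, whereas earlier global guarantees require order $\kappa\ln\kappa$. We also find the exact threshold at step-size $2/(L+m)$, which is much larger, and the order of the threshold for the Douglas-Rachford splitting.

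**Index Terms:** time-varying optimization, prediction-correction, global stability, forward-backward, Douglas-Rachford, Moreau envelope

## I. Introduction

Consider the problem of tracking
$$x^*(t)=\arg\min_{x\in\mathbb R^n}\{f(x;t)+g(x)\},\tag{1}$$
where $f(\cdot;t)$ is $m$-strongly convex and $L$-smooth, and $g$ is convex and possibly nonsmooth. Such problems appear in control, signal processing and robotics; see [2] for a survey. The cost is revealed at the times $t_k=kT_{\rm s}$, and only a few iterations fit between two samples.

Prediction-correction methods [3], [4] spend part of this time on a Taylor model of the next cost. Bastianello, Simonetto and Carli [1] extended them to general $g$, using $P$ splitting steps on the model and $C$ steps on the new sample. For the forward-backward splitting with contraction factor $\zeta$, and with $\kappa=L/m$, they prove global tracking when
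$$\zeta^C\big[\zeta^P+2\kappa(\zeta^P+1)\big]<1.\tag{2}$$
They also prove a second-order error bound, for small $T_{\rm s}$ and a good initial point.

Condition (2) demands order $\kappa\ln\kappa$ corrections even after a single prediction step. It originates in [4], and the factor $2\kappa$ also appears in the analysis of the Taylor predictor in [5]. The recent work [6] uses it, with a tunable weight on the gradient in the model, to allocate a limited computational budget. Other predictors have their own guarantees [5], [7]. To our knowledge, it has remained open how much of (2) is necessary.

Our goal is to find the true stability boundary of the scheme in [1]. For the forward-backward splitting we determine it exactly, for all step-sizes up to $1/L$ and for the step-size $2/(L+m)$. In the first case we also make the second-order bound global. For the Douglas-Rachford splitting we show that order $\sqrt\kappa\ln\kappa$ corrections are necessary, and that the nonsmooth term is responsible.

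Our tools have several precedents. The energy in Lemma 1 is a discrete, strongly convex version of a classical estimate for gradient flows [8], and related discrete estimates appear in [9], [10]. Huber functions and quadratics are the familiar extremal examples of performance estimation [11], [12]. Paying for a long move with the short steps around it is the idea behind long-step gradient methods [13], [14]. In our setting the long move is a sequence of proximal steps on a model whose matrix changes at every sample.

*Organization.* Section II recalls the algorithm. Section III states the results and proves the two lemmas on which they rest. Section IV evaluates the thresholds on an example, and Section V lists what remains open. The other proofs are in the Appendix.

*Basic definitions.* We fix $0<m<L$. The class $\mathcal S_{m,L}$ consists of the $m$-strongly convex functions with $L$-Lipschitz gradient, and $\Gamma_0$ of the closed, convex, proper functions. We write $\operatorname{prox}_{\rho g}(x)=\arg\min_y\{g(y)+\|y-x\|^2/(2\rho)\}$. For an $m$-strongly convex $F\in\Gamma_0$ with minimizer $x^*$, we set $F^*=F(x^*)$ and $|\partial F|(x)=\operatorname{dist}(0,\partial F(x))$. Recall that
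$$\tfrac m2\|x-x^*\|^2\le F(x)-F^*\le\tfrac1{2m}|\partial F|(x)^2.\tag{3}$$

## II. Prediction-Correction and Splittings

We work in the setting of [1].

**Assumption 1.** We have $f(\cdot;t)\in\mathcal S_{m,L}$ for all $t$, the gradient $\nabla_xf$ is continuously differentiable, and $g\in\Gamma_0$.

**Assumption 2.** $\|\nabla_{tx}f\|\le C_0$ everywhere.

**Assumption 3.** The function $f$ is three times differentiable, with $\|\nabla_{xxx}f\|\le C_1$, $\|\nabla_{xtx}f\|\le C_2$ and $\|\nabla_{ttx}f\|\le C_3$.

Let $x_k^*=x^*(t_k)$. Assumptions 1–2 imply [1]
$$\|x_{k+1}^*-x_k^*\|\le C_0T_{\rm s}/m.\tag{4}$$

### A. Prediction-correction

Given the current point $x_k$ and the Hessian $H_k=\nabla_{xx}f(x_k;t_k)$, the model $h_k$ is a quadratic with
$$\nabla h_k(x)=\nabla_xf(x_k;t_k)+H_k(x-x_k)+T_{\rm s}\nabla_{tx}f(x_k;t_k).$$

> **Algorithm 1** (from [1]). Choose $x_0$, a splitting, a step-size $\rho$, and integers $P\ge1$, $C\ge0$. For $k=0,1,\dots$:
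> 1. Starting from $y_0=x_k$, compute iterates $y_1,\dots,y_P$ of the splitting on $h_k+g$.
> 2. Observe $f(\cdot;t_{k+1})$.
> 3. Starting from $z_0=y_P$, compute iterates $z_1,\dots,z_C$ on $f(\cdot;t_{k+1})+g$, and set $x_{k+1}=z_C$.

The tracking error is $e_k=\|x_k-x_k^*\|$.

### B. Splitting methods

For a cost $\varphi+g$ with $\varphi\in\mathcal S_{m,L}$, the forward-backward splitting (FBS) is
$$x^+=\operatorname{prox}_{\rho g}(x-\rho\nabla\varphi(x)).$$
If $0<\rho\le2/(L+m)$, this map is a contraction with factor $\zeta=1-\rho m$.

The Douglas-Rachford splitting (DRS) updates an auxiliary variable $p$:
$$x=\operatorname{prox}_{\rho\varphi}(p),\qquad p^+=p+\operatorname{prox}_{\rho g}(2x-p)-x.$$
As in the analysis of [1], the variable passed between phases is $x$. Starting from $x$ therefore means setting $p=x+\rho\nabla\varphi(x)$.

## III. Convergence Analysis

Define
$$\alpha=\frac{1-\zeta^P}{m},\qquad \tau=\frac{\zeta^{-C}-1}{m},\qquad R=\frac{\alpha}{\tau+2/L}.$$
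As we will see, the prediction behaves like an explicit step of length at most $\alpha$, and the correction like an implicit step of length $\tau$. The condition $R\le1$ is the inequality in the abstract.

**Theorem 1.** Consider Algorithm 1 with the FBS and $0<\rho\le1/L$, under Assumptions 1–2.

(i) Suppose $R<1$, and define $\theta\in(0,1)$ by
$$1-\theta^2=(1-R)\big(1-\zeta^{\max\{C,1\}}\big).$$
Then for every $x_0$ and $T_{\rm s}$ there is a finite constant $c$ such that
$$e_k\le c\,\theta^k+\frac{6C_0T_{\rm s}}{m(1-\theta^2)},\qquad k\ge1.$$

(ii) If $R=1$ and $f$ does not depend on time, then $e_k\to0$ for every $x_0$.

(iii) If $R>1$, there is a time-invariant $C^\infty$ cost on $\mathbb R$, satisfying Assumptions 1–3 with $g=0$, on which the algorithm has an attracting orbit of period two. Its distance from the minimizer can be made arbitrarily large. $\square$

**Theorem 2.** In the setting of Theorem 1(i), let Assumption 3 also hold, and put $\Lambda=7C_0/(m(1-\theta^2))$. Then, for every $x_0$ and every $T_{\rm s}$,
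$$\limsup_{k\to\infty}e_k\le\zeta^{P+C}\Lambda T_{\rm s}+\frac{\zeta^C}{2m}\big(C_1\Lambda^2+2C_2\Lambda+C_3\big)T_{\rm s}^2.\qquad\square$$

**Remark 1.** For $\rho=1/L$ we have
$$R=\frac{1+\zeta+\dots+\zeta^{P-1}}{2+\zeta^{-1}+\dots+\zeta^{-C}}.$$
This gives two design rules.

- If $C\ge P-2$, then $R<1$ for every $\kappa$. The rule is sharp, because $R\to P/(C+2)$ as $\kappa\to\infty$.
- We have $R<1$ for every $P$ exactly when $\zeta^{C+1}\le1/2$. Thus $C\ge\kappa\ln2-1$ suffices, and the constant $\ln2$ is sharp.

**Remark 2.** The threshold does not depend on the dimension, and allowing a nonsmooth $g$ does not change it. Moreover, the proof of Theorem 1(i) uses only that $H_k$ is symmetric with spectrum in $[m,L]$. It therefore covers approximate and outdated Hessians.

The step-size that minimizes $\zeta$ is $2/(L+m)$. It turns out to need far more corrections.

**Theorem 3.** Consider Algorithm 1 with the FBS and $\rho=2/(L+m)$, and let
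$$\eta=\zeta^C\big(\kappa(1-\zeta^P)-1\big).$$

(i) Under Assumptions 1–2, $e_{k+1}\le\eta e_k+(\eta+2\zeta^C)C_0T_{\rm s}/m$. In particular, the algorithm tracks globally if $\eta<1$.

(ii) If $\eta>1$, there are a time-invariant $C^\infty$ cost in $\mathcal S_{m,L}$ on $\mathbb R$ and an initial point for which, with $g=0$, $e_k\to\infty$. $\square$

For fixed $P\ge2$ and $\kappa\to\infty$, this threshold is $C\sim\frac\kappa2\ln(2P-1)$. Two prediction steps thus require about $0.55\kappa$ corrections at this step-size, and none at $\rho=1/L$.

**Theorem 4.** Consider Algorithm 1 with the DRS and $\rho=1/\sqrt{mL}$, the step-size that minimizes its contraction factor.

(i) There is an absolute constant $\kappa_0$ with the following property. If $\kappa\ge\kappa_0$, $P\ge1$ and $C\le\frac15\sqrt\kappa\ln\kappa$, then $e_k\to\infty$ for some initial point and some time-invariant $C^\infty$ cost in $\mathcal S_{m,L}$ on $\mathbb R^2$, with $g$ the indicator of a line.

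(ii) If $g=0$ and $C\ge1$, Theorem 1(i) holds with $\zeta=1/(1+\rho m)$. In particular, $C\ge\min\{P,(\sqrt\kappa+1)\ln2\}$ suffices. $\square$

**Remark 3.** For this step-size, the condition of [1, Theorem 1] holds for every $P$ once $C\ge(\sqrt\kappa+1)\ln(5\kappa^2)$. The DRS threshold for general $g$ therefore has order $\sqrt\kappa\ln\kappa$.

### A. Proof of Theorems 1 and 2

The argument of [1] bounds the growth of the distance to the minimizer during the prediction, and then its decay during the correction. For $\rho\le1/L$ these two worst cases are incompatible. We instead measure the error in two different ways, according to the phase.

For $F=\varphi+g$ with $\varphi\in\mathcal S_{m,L}$, define
$$V_F(x)=F(x)-F^*+\frac\tau2|\partial F|(x)^2,$$
$$M_F(y)=\min_w\Big\{F(w)-F^*+\frac{\|y-w\|^2}{2\tau}\Big\}.$$
When $\tau=0$, both are defined as $F-F^*$. The function $M_F$ is the Moreau envelope of $F-F^*$.

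For a fixed cost we will show that
$$V_F(x_{k+1})\le M_F(y_P)\le\theta^2V_F(x_k).$$
Lemma 1 is the first inequality, and Lemma 2 leads to the second. Appendix I combines them and accounts for the time variation.

In both proofs we multiply $F$ by $\rho$. We may then assume $\rho=1$, $L\le1$ and $\zeta=1-m$. With this scaling an FBS step satisfies
$$\|x^+-x\|\le|\partial F|(x).\tag{5}$$
Indeed, $x=\operatorname{prox}_g(x-\nabla\varphi(x)+s)$ for every $s\in\partial F(x)$, and $\operatorname{prox}_g$ is nonexpansive.

**Lemma 1.** Let $\rho\le1/L$, and let $z_C$ be obtained from any $z_0$ by $C$ FBS steps on $F$. Then $V_F(z_C)\le M_F(z_0)$.

*Proof.* The case $C=0$ is trivial. Put $c_j=\zeta^{-j}$ and $\tau_j=(c_j-1)/m$, so that
$$\tau_{j+1}-\tau_j=c_{j+1},\qquad \zeta\tau_{j+1}=\tau_j+1.$$
Fix $w\in\operatorname{dom}g$ and define
$$E_j=\tau_j\big(F(z_j)-F(w)\big)+\frac{\tau_j^2}2|\partial F|(z_j)^2+\frac{c_j}2\|z_j-w\|^2,$$
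where terms multiplied by $\tau_0=0$ are omitted. It suffices to prove $E_{j+1}\le E_j$. The claim then follows by dividing $E_C\le E_0$ by $\tau$ and minimizing over $w$.

Write $z=z_j$, $z'=z_{j+1}$ and $G=z-z'$. The function $\varphi_0=\varphi-\frac m2\|\cdot\|^2$ is convex and $\zeta$-smooth. Let $a=\nabla\varphi_0(z')-\nabla\varphi_0(z)$ and
$$D=\varphi_0(z')-\varphi_0(z)+\langle\nabla\varphi_0(z),G\rangle,$$
$$D'=\varphi_0(z)-\varphi_0(z')-\langle\nabla\varphi_0(z'),G\rangle.$$
By convexity and the standard inequality for smooth convex functions [15, Theorem 2.1.5],
$$D+D'=-\langle a,G\rangle,\qquad D\ge0,\qquad D'\ge\frac{\|a\|^2}{2\zeta}.\tag{6}$$

The proximal step gives $G-\nabla\varphi(z)\in\partial g(z')$, and hence $\zeta G+a\in\partial F(z')$. Add the subgradient inequality for $g$ at $z'$ to the strong convexity inequality for $\varphi$ at $z$. For every $v$, this gives
$$F(v)\ge F(z')-D+\zeta\langle G,v-z'\rangle+\tfrac m2\|v-z'\|^2.$$
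Take this inequality at $v=w$ with weight $c_{j+1}$, and at $v=z$ with weight $\tau_j$. Expanding $\|z-w\|^2=\|z'-w+G\|^2$, we obtain
$$\begin{aligned}\tau_j\big(F(z)-F(w)\big)+\tfrac{c_j}2\|z-w\|^2\ \ge\ &\tau_{j+1}\big(F(z')-F(w)-D\big)\\&+\tfrac{c_{j+1}}2\|z'-w\|^2+\big(\tau_j+\tfrac12\big)\|G\|^2.\end{aligned}$$
Now use (5), the identity $(\tau_j+1)^2=\zeta^2\tau_{j+1}^2$, and (6):
$$\begin{aligned}E_j-E_{j+1}&\ge\frac{\tau_{j+1}^2}2\big(\|\zeta G\|^2-\|\zeta G+a\|^2\big)-\tau_{j+1}D\\&=\tau_{j+1}\Big[\tau_jD+(\tau_j+1)\Big(D'-\frac{\|a\|^2}{2\zeta}\Big)\Big]\ge0.\qquad\blacksquare\end{aligned}$$

The next lemma shows that the whole prediction phase obeys the same inequalities as a single FBS step of length $\alpha$.

**Lemma 2.** Let $\rho\le1/L$ and $x\in\operatorname{dom}\partial g$, and let $H$ be symmetric with spectrum in $[m,L]$. Let $x+d$ be obtained from $x$ by $P$ FBS steps with the model gradient $\nabla\varphi(x)+H(\cdot-x)$. Define
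$$\ell(v)=\langle\nabla\varphi(x),v\rangle+g(x+v)-g(x),\qquad\omega=\frac{1-\rho/\alpha}{2\zeta}\ge0.$$
Then
$$\|d\|\le\alpha\,|\partial F|(x),\tag{7}$$
$$\ell(d)\le-\frac{\|d\|^2}{\alpha}-\omega\langle d,(H-mI)d\rangle,\tag{8}$$
$$\ell(d)\le-\rho m\,\big(F(x)-F^*\big).\tag{9}$$

*Proof.* Let $x+d_j$ be the iterates, and put $\alpha_j=1+\zeta+\dots+\zeta^{j-1}$. The first step is an FBS step on $F$, and each later step is at most $\zeta$ times as long as the previous one. Hence (5) gives (7).

For (8), let $A=I-H$. The function $\ell$ is convex, $\ell(0)=0$, and $Ad_j-d_{j+1}\in\partial\ell(d_{j+1})$. Evaluating the subgradient inequality at $\zeta d_j$ yields
$$\ell(d_{j+1})\le\zeta\,\ell(d_j)+\langle Ad_j-d_{j+1},\,d_{j+1}-\zeta d_j\rangle.\tag{10}$$
We claim that, for $j\ge1$,
$$\ell(d_j)\le-\langle d_j,W_jd_j\rangle,\qquad W_j=I-\Big(1-\frac1{\alpha_j}\Big)\frac{A+\zeta I}{2\zeta}.$$
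For $j=1$ this is (10) with $d_0=0$. By (10), the induction step follows if
$$\langle v,(I-W_{j+1})v\rangle-\langle v,(A+\zeta I)u\rangle+\zeta\langle u,(A+W_j)u\rangle\ge0$$
for all $u,v$.

In an eigenbasis of $A$, this splits into scalar inequalities. Each is affine in the corresponding eigenvalue, which lies in $[-\zeta,\zeta]$, so it is enough to check the endpoints.

- At $-\zeta$, the expression equals $\zeta(1-\zeta)u^2$.
- At $\zeta$, since $\alpha_{j+1}=1+\zeta\alpha_j$, it equals $\zeta(\alpha_jv-\alpha_{j+1}u)^2/(\alpha_j\alpha_{j+1})$.

Both are nonnegative, which proves the claim. Since $W_P=I/\alpha+\omega(H-mI)$, we have (8).

For (9), the model cost $\ell(v)+\frac12\langle v,Hv\rangle$ does not increase along FBS steps, and $H\preceq I$. Thus
$$\ell(d)\le\ell(d_1)+\tfrac12\|d_1\|^2=\min_v\big\{\ell(v)+\tfrac12\|v\|^2\big\}.$$
Choosing $v=m(x^*-x)$ bounds the right side by $m\big[\ell(x^*-x)+\frac m2\|x^*-x\|^2\big]$. By strong convexity, this is at most $m(F^*-F(x))$. $\blacksquare$

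## IV. Numerical Example

The table lists the smallest $C$ that satisfies each condition when $\kappa=100$. The entries are evaluations of the formulas above.

| $P$ | 2 | 5 | 20 | 100 | $\to\infty$ |
|---|---|---|---|---|---|
| $\rho=1/L$, condition (2) | 596 | 594 | 587 | 559 | 528 |
| $\rho=1/L$, exact (Theorem 1) | 0 | 3 | 15 | 48 | 68 |
| $\rho=2/(L+m)$, exact (Theorem 3) | 54 | 108 | 174 | 223 | 230 |

Below the threshold of Theorem 1, failure occurs on an ordinary cost. The function of Appendix I-E is a smoothed Huber loss plus a ridge term, with its high curvature confined to $[-1,1]$. With $\rho=1/L$, $P=20$, $C=5$ and parameter $v=90$, the algorithm has an attracting cycle at approximately $\pm6.29$, while the minimizer is $0$. Reducing $P$ to $7$ restores global convergence.

Experiments with quadratic costs, such as those in [1], cannot reveal this effect, since the model then has the correct curvature everywhere.

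## V. Conclusions and Future Directions

We found how many corrections a Taylor prediction requires. For the FBS with $\rho\le1/L$, the answer is a single scalar inequality, and its strict form yields global first- and second-order tracking. Step-sizes tuned for the fastest static contraction need many more corrections, both for the FBS and for the DRS with a nonsmooth term.

We have not determined the exact FBS threshold at the other step-sizes in $(1/L,2/L)$, nor the leading constant for the DRS. It would also be useful to know the threshold for accelerated corrections.

## Appendix I: Proof of Theorems 1 and 2

### A. Prediction for a fixed cost

Let $R\le1$, and let $x$ and $d$ be as in Lemma 2. Put $B=\tau+2/L$ and $\lambda=2/(LB)\in(0,1]$. The point $w=x+\lambda d$ satisfies $\|x+d-w\|=\tau\|d\|/B$. By smoothness of $\varphi$, convexity of $g$ and (8),
$$F(w)\le F(x)+\lambda\Big(\ell(d)+\frac{\|d\|^2}B\Big)\le F(x)+\lambda(1-R)\,\ell(d).\tag{11}$$
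Write $\Delta=F(x)-F^*$ and $S=\frac\tau2|\partial F|(x)^2$, so that $V_F(x)=\Delta+S$. Using $w$ in the definition of $M_F$, together with (7), gives
$$M_F(x+d)\le\Delta+\lambda(1-R)\,\ell(d)+R^2S.$$

If $C=0$, then $\lambda=1$ and $S=0$, and we apply (9). If $C\ge1$, then (3) gives $S\ge m\tau\Delta$, that is, $S\ge(1-\zeta^C)V_F(x)$. We then use $\ell(d)\le0$ and $R^2\le R$. In both cases,
$$M_F(x+d)\le\theta^2V_F(x).\tag{12}$$

### B. Tracking bound

Let $F$ and $\tilde F$ share the term $g$, and let their smooth parts lie in $\mathcal S_{m,L}$ and have gradients that differ by at most $\varepsilon$. Let $a$ be the distance between their minimizers, and $\Delta=F(x)-F^*$. By (3),
$$\tilde F(x)-\tilde F^*\le\Delta-\frac m2a^2+\varepsilon\Big(\sqrt{2\Delta/m}+a\Big)\le\Big(\sqrt\Delta+\frac{\varepsilon}{\sqrt{2m}}\Big)^2.$$
Also $|\partial\tilde F|\le|\partial F|+\varepsilon$. The triangle inequality in $\mathbb R^2$ therefore gives
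$$\sqrt{V_{\tilde F}}\le\sqrt{V_F}+\varepsilon\sqrt{\frac{1+m\tau}{2m}},\qquad\sqrt{M_{\tilde F}}\le\sqrt{M_F}+\frac{\varepsilon}{\sqrt{2m}}.\tag{13}$$

Set $\delta=C_0T_{\rm s}$, $F_k=f(\cdot;t_k)+g$ and
$$\hat F_k=F_k+\langle T_{\rm s}\nabla_{tx}f(x_k;t_k),\cdot\rangle.$$
The prediction phase is exactly that of Lemma 2 for $\hat F_k$. Passing from $F_k$ to $\hat F_k$ changes the gradient by at most $\delta$. Passing from $\hat F_k$ to $F_{k+1}$ changes it by at most $2\delta$.

For $k\ge1$ we have $x_k\in\operatorname{dom}\partial g$. Lemma 1, (12) and (13) then give
$$\begin{aligned}\sqrt{V_{F_{k+1}}(x_{k+1})}&\le\sqrt{M_{\hat F_k}(y_P)}+\frac{2\delta}{\sqrt{2m}}\\&\le\theta\sqrt{V_{F_k}(x_k)}+3\delta\sqrt{\frac{1+m\tau}{2m}}.\end{aligned}$$
Let $v_k=\big(2V_{F_k}(x_k)/(m(1+m\tau))\big)^{1/2}$. Then $v_{k+1}\le\theta v_k+3\delta/m$, and $e_k\le v_k$ by (3). Since $1-\theta\ge(1-\theta^2)/2$, Theorem 1(i) follows.

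### C. Second-order bound

Let $u_k=\|x_k-x_{k+1}^*\|$ and
$$\xi_k=\nabla h_k(x_{k+1}^*)-\nabla_xf(x_{k+1}^*;t_{k+1}).$$
The point $x_{k+1}^*$ is fixed by the FBS on $F_{k+1}$, so
$$\|y_{j+1}-x_{k+1}^*\|\le\zeta\|y_j-x_{k+1}^*\|+\rho\|\xi_k\|.\tag{14}$$
Consequently $e_{k+1}\le\zeta^{P+C}u_k+\zeta^C\|\xi_k\|/m$. By Taylor's theorem and Assumption 3,
$$\|\xi_k\|\le\tfrac12\big(C_1u_k^2+2C_2T_{\rm s}u_k+C_3T_{\rm s}^2\big).$$
Theorem 1(i) and (4) give $\limsup_k u_k\le\Lambda T_{\rm s}$. This proves Theorem 2.

### D. The boundary case

Let $R=1$ and $f(\cdot;t)=\varphi$. Then $\alpha\ge2/L>\rho$, so $\omega>0$. Let $d=d(x)$ be the displacement of the prediction started at $x$. It depends continuously on $x\in\mathbb R^n$.

Keeping the terms discarded in (11), we get $V_F(x_{k+1})\le V_F(x_k)-\Gamma(x_k)$ for $k\ge1$, where
$$\begin{aligned}\Gamma(x)=\ &\lambda\omega\langle d,(\nabla^2\varphi(x)-mI)d\rangle\\&+\lambda^2\int_0^1(1-s)\big\langle d,\big(LI-\nabla^2\varphi(x+s\lambda d)\big)d\big\rangle\,ds.\end{aligned}$$
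Both terms are continuous and nonnegative. Hence $(x_k)$ is bounded, and $\Gamma(x)=0$ at each of its cluster points $x$.

At such a point, $\langle d,\nabla^2\varphi(x)d\rangle$ equals both $m\|d\|^2$ and $L\|d\|^2$, so $d=0$. Thus $x$ is a periodic point of the FBS on its own model. That map is a contraction, so $x$ is its fixed point, which means $0\in\nabla\varphi(x)+\partial g(x)$. This proves Theorem 1(ii).

### E. The cycle

Let $R>1$, that is, $Z:=\zeta^{-C}+\zeta^P<2-2/\kappa$. Then $(\kappa-1)(2/Z-1)>1$. We can therefore choose $c\in(0,1)$ such that
$$v=(\kappa-1)c\qquad\text{satisfies}\qquad\bar x:=v\,(2/Z-1)>1.$$
Take an odd $C^\infty$ function $\psi$ with $0\le\psi'\le1$ and $\psi=c$ on $[1,\infty)$. Define $f$ by
$$f'(x)=mx+(L-m)\psi(x).$$
It satisfies Assumptions 1–3 and is minimized at $0$. Moreover, $f'(x)=m(x+v)$ for $x\ge1$, and $f'(x)=m(x-v)$ for $x\le-1$.

At $x_k=\bar x$ the model gradient is $m(\cdot+v)$ on the whole line. Using $Z(\bar x+v)=2v$,
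$$y_P=-v+\zeta^P(\bar x+v)=v-\zeta^{-C}(\bar x+v).$$
By induction, the correction iterates are
$$z_j=v-\zeta^{j-C}(\bar x+v)\le-\bar x<-1,\qquad0\le j\le C.$$
Thus $x_{k+1}=-\bar x$, and by symmetry $x_{k+2}=\bar x$.

Near $\pm\bar x$, the map $x_k\mapsto x_{k+1}$ is affine with slope $\zeta^{P+C}<1$, so the cycle is attracting. Replacing $f$ by $s^2f(\cdot/s)$ preserves the assumptions and multiplies the cycle by $s$. This proves Theorem 1(iii). $\blacksquare$

## Appendix II: Proof of Theorems 3 and 4

### A. From a mismatched matrix to a true Hessian

**Lemma 3.** Let $g$ be zero or the indicator of a subspace, and let $Q,H$ be symmetric with spectra in $[m,L]$. Run Algorithm 1, with either splitting, on $\frac12\langle x,Qx\rangle+g(x)$, but with $H$ in place of $H_k$. Suppose that the linear map $x_k\mapsto x_{k+1}$ has spectral radius greater than one. Then the unmodified algorithm has a trajectory with $\|x_k\|\to\infty$ for some time-invariant $C^\infty$ cost $f\in\mathcal S_{m,L}$.

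*Proof.* By continuity of the spectral radius, we may assume that both spectra lie in $(m,L)$. Choose a trajectory of the linear map with $\|x_k\|\to\infty$. Its points are distinct.

Each correction iterate is sent to the next point of the trajectory by one of finitely many linear maps, so these iterates also tend to infinity. The set $X$ of all the $x_k$ and all correction iterates is thus locally finite. Choose disjoint closed balls, centered at the $x_k$ and with radii $r_k\le1$, that meet $X$ only at their centers.

Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Set
$$\chi(x)=\tfrac12\langle x,(H-Q)x\rangle\,\beta(\varepsilon\ln\|x\|),\qquad\chi(0)=0.$$
This function is smooth and supported in the unit ball. Uniformly in $x$,
$$\nabla^2\chi(x)=\beta(\varepsilon\ln\|x\|)(H-Q)+O(\varepsilon).$$
For small $\varepsilon>0$, the function
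$$f(x)=\tfrac12\langle x,Qx\rangle+\sum_kr_k^2\,\chi\big((x-x_k)/r_k\big)$$
therefore belongs to $\mathcal S_{m,L}$. It satisfies $\nabla f(x)=Qx$ on $X$ and $\nabla^2f(x_k)=H$. All gradient steps, proximal steps and models along the trajectory are unchanged, so the algorithm reproduces it. $\blacksquare$

### B. Proof of Theorem 3

Here $\rho L-1=\zeta$ and $\rho(L-m)=2\zeta$. We keep the notation of Appendix I-B and I-C.

The vector $\nabla h_k(x_k)$ is within $2\delta$ of $\nabla_xf(x_k;t_{k+1})$. Also, $H_k$ differs by at most $L-m$ in norm from any averaged Hessian of $f(\cdot;t_{k+1})$. Hence
$$\|y_1-x_{k+1}^*\|\le\zeta u_k+2\rho\delta,\qquad\|\xi_k\|\le(L-m)u_k+2\delta.$$
Let $\alpha_j=(1-\zeta^j)/m$. Then $L\alpha_1-1=\zeta$ and $L\alpha_{j+1}-1=\zeta(L\alpha_j-1)+2\zeta$. Induction with (14) gives, for $j\ge1$,
$$\|y_j-x_{k+1}^*\|\le(L\alpha_j-1)u_k+2\alpha_j\delta.$$
The correction multiplies this bound by $\zeta^C$, and (4) yields part (i).

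For part (ii), take $n=1$, $g=0$, $Q=L$ and $H=m$ in Lemma 3. The linear map is multiplication by $(-\zeta)^C(1-L\alpha)$, whose modulus is $\eta$. $\blacksquare$

### C. Proof of Theorem 4

*Part (i).* Scale so that $\rho=1$, $m=1/K$ and $L=K$, where $K=\sqrt\kappa\ge3$. Put $\nu=K/(K+1)$ and $q=2\nu-1$. Let $g$ be the indicator of the first coordinate axis, and let $\Pi$ be the projection onto it. In Lemma 3, take $H=I/K$ and let $Q$ have eigenvalues $1/K$ and $K$.

With $J=(I+Q)^{-1}$, the DRS on the quadratic cost is $p^+=Up$, where
$$U=\tfrac12\big(I+(2\Pi-I)(2J-I)\big).$$
Since $2J-I$ is $q$ times a reflection, $U$ acts on $\mathbb R^2\cong\mathbb C$ as multiplication by a number $u$ with $|2u-1|=q$. Every such $u$ arises from some orientation of $Q$.

The prediction starts at $p=J^{-1}x_k$, and its first increment is $(U-I)p$. Each later increment is the previous one multiplied by $\operatorname{diag}(\nu,1-\nu)$. The proximal map of the model has linear part $\nu I$, so
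$$y_P=x_k+D(U-I)p,\qquad D=\nu\sum_{j=0}^{P-1}\operatorname{diag}(\nu,1-\nu)^j\succeq\nu I.$$
In the variable $p$, one sample therefore acts by the matrix
$$U^C\big(I+J^{-1}D(U-I)\big).$$
Suppose that $\sigma=(u-1)u^C$ is real. The trace of this matrix is then $\operatorname{tr}U^C+\sigma\operatorname{tr}(J^{-1}D)$, which has modulus at least $K|\sigma|-2$. So the spectral radius exceeds one if $K|\sigma|>4$. It remains to find such a $u$.

For $0<\gamma<\arcsin q$, the number
$$u=\tfrac12\Big(\cos\gamma+\sqrt{q^2-\sin^2\gamma}\Big)e^{i\gamma}$$
satisfies $|2u-1|=q$, $|u-1|\ge\sin\gamma$ and $\arg(u-1)\in(\pi/2,\pi)$. For $\gamma\le0.4$ it also satisfies $|u|\ge\nu(1-2\gamma^2)$. We distinguish three cases.

- **$C\ge25$.** As $\gamma$ runs through $[C^{-1/2},2C^{-1/2}]$, the argument of $\sigma$ gains at least $\sqrt C-\pi/2>\pi$. So $\sigma$ is real somewhere in this interval, and there $|\sigma|\ge c\,\nu^C/\sqrt C$ for an absolute constant $c>0$. If $C\le\frac25K\ln K$, then $\nu^C\ge e^{-C/K}\ge K^{-2/5}$. Hence $K|\sigma|\ge cK^{1/10}/\sqrt{\ln K}$.

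- **$1\le C<25$.** In the limit $q=1$ we have $\sigma=i\sin\gamma\,\cos^C\!\gamma\;e^{i(C+1)\gamma}$. Its imaginary part changes sign at $\gamma=\pi/(2C+2)$, where $\sigma\ne0$. By continuity, for all large $K$ some nearby $\gamma$ gives a real $\sigma$ bounded away from zero.

- **$C=0$.** Take $u=(1-q)/2$, which gives $\sigma=-\nu$.

In each case $K|\sigma|>4$ once $K$ exceeds an absolute constant. Lemma 3 proves part (i).

*Part (ii).* When $g=0$, the DRS reduces to $x^+=\operatorname{prox}_{\rho\varphi}(x)$. This is an FBS step with smooth part $\frac m2\|\cdot\|^2$, proximal part $\varphi-\frac m2\|\cdot\|^2$ and step-size $\rho/(1+\rho m)$. Lemma 1 therefore holds with $\zeta=1/(1+\rho m)$.

The prediction has displacement $d=-N\nabla\varphi(x)$, where
$$0\prec N=\rho\sum_{j=1}^P(I+\rho H)^{-j}\preceq\alpha I.$$
Hence $\|d\|\le\alpha\|\nabla\varphi(x)\|$ and $\ell(d)\le-\|d\|^2/\alpha$. For $C\ge1$, these are the only properties of the prediction used in Appendix I-A and I-B, so Theorem 1(i) follows.

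Finally, each of the conditions $C\ge P$ and $C\ge(\sqrt\kappa+1)\ln2$ implies $\zeta^{-C}+\zeta^P\ge2$, and thus $R<1$. $\blacksquare$

## References

[1] N. Bastianello, A. Simonetto, and R. Carli, "Prediction-correction splittings for nonsmooth time-varying optimization," *European Control Conference*, 2019. arXiv:1903.00298.

[2] A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis, "Time-varying convex optimization: Time-structured algorithms and applications," *Proc. IEEE*, vol. 108, no. 11, 2020.

[3] A. Simonetto, A. Mokhtari, A. Koppel, G. Leus, and A. Ribeiro, "A class of prediction-correction methods for time-varying convex optimization," *IEEE Trans. Signal Process.*, vol. 64, no. 17, 2016.

[4] A. Simonetto and E. Dall'Anese, "Prediction-correction algorithms for time-varying constrained optimization," *IEEE Trans. Signal Process.*, vol. 65, no. 20, 2017.

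[5] N. Bastianello, R. Carli, and A. Simonetto, "Extrapolation-based prediction-correction methods for time-varying convex optimization," *Signal Processing*, vol. 210, 2023. arXiv:2004.11709.

[6] N. Musavi, O. J. R. Chuy, M. Ornik, and M. T. Hale, "Computationally constrained first-order prediction-correction approach for time-varying convex optimization," arXiv:2610.38820, 2026.

[7] T. Kamijima, N. Marumo, and A. Takeda, "A simple yet highly accurate prediction-correction algorithm for time-varying optimization," arXiv:2504.05798, 2025.

[8] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[9] A. Taylor and F. Bach, "Stochastic first-order methods: Non-asymptotic and computer-aided analyses via potential functions," *Conference on Learning Theory*, 2019.

[10] M. Teboulle and Y. Vaisbourd, "An elementary approach to tight worst case complexity analysis of gradient based methods," *Math. Program.*, vol. 201, 2023.

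[11] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: A novel approach," *Math. Program.*, vol. 145, 2014.

[12] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[13] B. Grimmer, "Provably faster gradient descent via long steps," *SIAM J. Optim.*, vol. 34, 2024.

[14] B. Grimmer, K. Shu, and A. L. Wang, "Composing optimized stepsize schedules for gradient descent," arXiv:2410.16249, 2024.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
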